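# Minimax Rates for the Common Coefficients in Subgroup Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

In linear regression with subject-specific intercepts, the covariate effect must be removed before individuals can be screened or fused. Least squares fails at this task when the latent subgroups depend on the covariates, and the oracle theory of pairwise fusion shows only that a good local minimizer exists. We determine the accuracy that an estimator can attain. Suppose there are $n$ individuals, $p\le n$ covariates and $K$ subgroups with minimal gap $b\le1$, and that membership depends on the covariates in an arbitrary way. For standard normal errors, the minimax rate for the common coefficients is

$$\min\Big\{\frac{\sqrt{p/n}}{b^{2K-2}},\ \Big(\frac pn\Big)^{\frac1{2K}}\Big\}+\min\Big\{\frac{1}{\sqrt n\,b^{2K-2}},\ n^{-\frac1{4K-2}}\Big\},$$

with no logarithmic factors. It is attained without knowing $b$ and without recovering any label. In particular, when $p/n\to0$, the oracle rate is attainable if and only if the gap stays bounded away from zero. For bounded covariates, no screening based on the covariates improves on the rate of a random subsample. For an unknown error distribution we prove a uniform polynomial rate, which is optimal for a fixed gap and also for small gaps in high dimension.

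*Keywords:* Subgroup analysis, Minimax rate, Latent confounding, Sample screening, Heterogeneous data

## 1. Introduction

Clinical and economic populations often consist of a few unobserved subgroups with different baselines. Ma and Huang (2017) described such data by a linear regression with one intercept per subject, and estimated the subgroups by penalizing all pairwise differences of the intercepts. To reduce the quadratic cost, Shao, Dong and Zheng proposed screened pairwise fusion (SPF). It fuses only individuals with extreme covariates, following Wang et al. (2019), or with an extreme *pseudo response*, which is the least squares residual.

The pseudo response reflects the intercepts only if the common coefficient vector $\beta$ has been estimated well. Shao et al. allow the latent factor to be correlated with the covariates, and then least squares is generally inconsistent. Their theory, like that of Ma and Huang, provides a local minimizer with nearly parametric accuracy once the gap between subgroups is much larger than $\sqrt{\log n/n}$. It does not provide a rule for selecting that minimizer. At such gaps the subgroups overlap almost completely. So it remains to find out how well $\beta$ can be estimated, and what is lost by screening.

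Earlier work answers neighbouring questions. Bonhomme and Manresa (2015) obtain oracle behaviour in panels, where a growing number of observations per subject reveals the labels. Henry et al. (2014) study partial identification when a variable moves the mixing weights but not the components. Kitamura and Laage (2018) identify mixtures of regressions, allowing unrestricted weights, by exploiting non-parallel regression functions. Ours are parallel. Causal effects under a discrete hidden confounder are studied by Burauel et al. (2024) and Saha et al. (2026).

The closest minimax results concern mixtures without covariates. The rate for a mixing distribution with $K$ atoms is $n^{-1/(4K-2)}$ on the line (Heinrich and Kahn, 2018; Wu and Yang, 2020). In dimension $p$ it is $(p/n)^{1/4}+n^{-1/(4K-2)}$ (Doss et al., 2023). These results do not determine the rate for $\beta$. Indeed, if the labels are independent of the covariates, least squares estimates $\beta$ at the parametric rate however small the gap. The difficulty here is that the mixing weights are $K$ unknown functions of $p$ variables, with no smoothness.

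In this article we make four contributions. First, we find the minimax rate jointly in $n$, $p$ and the gap, for every fixed $K$. Second, we prove the geometric fact behind it: the coefficient vectors compatible with the data all lie near an affine subspace of dimension $K-1$. Third, our lower bound holds conditionally on every bounded design, so it also determines the cost of covariate-based screening. Fourth, we extend the upper bound to unknown error distributions.

## 2. Model specification

*Notations:* For a vector, $\|\cdot\|$ is the Euclidean norm. For a polynomial, it is the sum of the absolute values of the coefficients. We write $\nu(f)=\int f\,d\nu$ and $1/0=\infty$. The integer $K\ge2$ is fixed. Positive constants $c,C$ may change from line to line. They depend only on $K$, on the constant $M$ of Section 4 and, in upper bounds, on the error probability $\kappa$.

We observe $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ with

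$$y_i=\mu_i+x_i^T\beta+\epsilon_i,\qquad \mu_i=\alpha_{z_i},\qquad i=1,\dots,n. \tag{1}$$

The triples $(x_i,z_i,\epsilon_i)$ are i.i.d., the labels $z_i\in\{1,\dots,K\}$ are unobserved, and $\epsilon_i\sim F$ is independent of $(x_i,z_i)$. The dependence of $z_i$ on $x_i$ is unrestricted. Given the covariates and labels, (1) is the model of Shao et al.

A *model* $P$ consists of a coefficient vector $\beta_P$, the intercepts, the law of $(x,z)$ and the error law. We also write $P$ for the resulting law of $(x,y)$.

For a polynomial $q$, let $q^\sharp$ be the polynomial satisfying

$$\mathbb E\,q^\sharp(u+\epsilon)=q(u)\quad\text{for all }u.$$

The map $f\mapsto\mathbb Ef(\cdot+\epsilon)$ is triangular with unit diagonal in the monomial basis. Hence $q^\sharp$ exists, is unique, and has the same leading term as $q$. The operation commutes with translations, and $\|q^\sharp\|\le C\|q\|$ when the degree and the moments of $F$ are bounded. With $W_\alpha(u)=\prod_{k=1}^K(u-\alpha_k)$, we have

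$$\mathbb E\big[W_\alpha^\sharp(y-x^T\beta)\mid x\big]=0, \tag{2}$$

whatever the dependence of $z$ on $x$.

Our rates are expressed through

$$\rho_J(n,p,b)=\min\Big\{\frac{\sqrt{p/n}}{b^{2J-2}},\Big(\frac pn\Big)^{\frac1{2K}}\Big\}+\min\Big\{\frac1{\sqrt n\,b^{2J-2}},\ n^{-\frac1{4J-2}}\Big\}. \tag{3}$$

Throughout, $J=K$ if $F$ is known and $J=K^2$ if it is not. The exponent $1/(2K)$ is the same in both cases.

## 3. Algorithm

We give a simple estimator for fixed $p$, followed by one that covers every $p\le n$.

### 3.1. Corrected least squares

For known $F$, let $(\tilde\beta,\tilde\alpha)$ minimize

$$R_n(\beta,\alpha)=\frac1n\sum_{i=1}^n(W_\alpha^2)^\sharp(y_i-x_i^T\beta) \tag{4}$$

over $\|\beta\|\le M$ and $\max_k|\alpha_k|\le M$. With one subgroup this would be ordinary least squares. The correction for noise follows Lindsay (1989) and the adjusted least squares of Usevich and Markovsky (2016). The criterion depends only on sample moments of order at most $2K$. One pass through the data therefore leaves a problem whose size does not depend on $n$.

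### 3.2. Screening the parameter space

Let $\mathcal Q$ be a working class of models, specified in Section 4. For an affine subspace $\mathcal A\subseteq\mathbb R^p$ with direction space $V$, let $\bar\beta_Q$ be the orthogonal projection of $\beta_Q$ onto $\mathcal A$. For an empirical measure $\nu$, define

$$D_{\mathcal A}(Q,\nu)=\max_{0\le j\le2J-1}\ \sup_B\Big|(Q-\nu)\big(1\{x\in B\}(y-x^T\bar\beta_Q)^j\big)\Big|.$$

Here $B$ ranges over intersections of $K$ slabs $\{x:v^Tx\in I\}$, with $v\in V$ and $I$ an interval. Given a constant $\lambda$, proceed as follows.

***step* 1** Split the sample into two halves, with empirical measures $\nu_1$ and $\nu_2$.

***step* 2** Let $\mathcal C=\{Q\in\mathcal Q:D_{\mathbb R^p}(Q,\nu_1)\le\lambda\sqrt{p/n}\}$. If $\mathcal C$ is empty, return $0$.

***step* 3** Choose an affine subspace $\mathcal A$ of dimension $\min(K-1,p)$ that minimizes $\sup_{Q\in\mathcal C}\operatorname{dist}(\beta_Q,\mathcal A)$.

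***step* 4** Choose $\hat Q\in\mathcal C$ minimizing $D_{\mathcal A}(Q,\nu_2)$ to within $n^{-1/2}$, and return $\hat\beta=\beta_{\hat Q}$.

**Remark 1.** *This is a minimum distance method in the sense of Yatracos (1985). The plan of reducing the dimension before refining the estimate is also used by Doss et al. (2023). Their subspace comes from a covariance matrix, while ours comes from Lemma 2 below. We do not claim that steps 2–4 are computationally efficient, and we leave aside the usual measurability questions about the selections.*

## 4. Theoretical Properties

Fix $M\ge1$ and let $b\in[0,1]$.

**Assumption 1.** *For every unit vector $v$, $\mathbb E\exp\{(v^Tx)^2/M^2\}\le2$. For every matrix $U$ with at most $K$ orthonormal columns, $U^Tx$ has a density bounded by $M$.*

**Assumption 2.** *$\mathbb E\epsilon=0$ and $\mathbb E\exp(\epsilon^2/M^2)\le2$.*

**Assumption 3.** *$\|\beta\|\le M$, $|\alpha_k|\le M$ and $\mathbb P(z=k)\ge1/M$ for all $k$, and $\alpha_{k+1}-\alpha_k\ge b$ for $k<K$.*

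Assumption 1 holds, with $M$ free of $p$, for standard normal covariates and for the uniform law on $[-1,1]^p$. In the latter case the density bound is due to Ball (1989). The value $b=0$ imposes no separation and allows tied intercepts.

Let $\mathcal P(b)$ be the class of models satisfying these assumptions, and $\mathcal P_F(b)$ the subclass with error law $F$. Let $\kappa\in(0,1)$.

**Proposition 1.** *For every $P\in\mathcal P_F(b)$, with probability at least $1-\kappa$,*

$$\|\tilde\beta-\beta_P\|\le C_p\min\{n^{-1/2}b^{-(2K-2)},\ n^{-1/(4K-2)}\},$$

*where $C_p$ may also depend on $p$.*

**Theorem 1.** *There are constants $\lambda$ and $C$ such that the following hold for all $n\ge2$, $p\le n$ and $b\in[0,1]$.*

*(i) If $F$ is known and $\mathcal Q=\mathcal P_F(0)$, then for every $P\in\mathcal P_F(b)$,*
$$\mathbb P\{\|\hat\beta-\beta_P\|>C\rho_K(n,p,b)\}\le\kappa.$$

*(ii) If $F$ is unknown and $\mathcal Q=\mathcal P(b)$, then for every $P\in\mathcal P(b)$,*
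$$\mathbb P\{\|\hat\beta-\beta_P\|>C\rho_{K^2}(n,p,b)\}\le\kappa.$$

The estimator in (i) does not use $b$. The next theorem gives the matching lower bound, in a form that also covers screening.

**Theorem 2.** *Let $F=N(0,1)$ and let $M$ be sufficiently large in terms of $K$. Fix any covariate law on $[-1,1]^p$ that satisfies Assumption 1. Let $S$ be a set of $n_S$ individuals, $p\le n_S\le n$, selected from the covariates alone. Then every estimator $\check\beta$ based on all covariates and $(y_i)_{i\in S}$ satisfies*

$$\sup_P\ \mathbb P\{\|\check\beta-\beta_P\|\ge c\,\rho_K(n_S,p,b)\}\ge\frac14,$$

*where the supremum is over the models in $\mathcal P_F(b)$ with that covariate law.*

Taking $n_S=n$ and comparing the terms of (3) gives the main conclusion.

**Corollary 1.** *Let $M$ be sufficiently large. For $F=N(0,1)$, the minimax rate in probability over $\mathcal P_F(b)$ is $\rho_K(n,p,b)$. Over $\mathcal P(b)$, where $F$ is unknown, the minimax rate is*

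- *$\sqrt{p/n}$ if $b$ is bounded away from zero;*
- *$(p/n)^{1/(2K)}$ if $b\le(p/n)^{1/(4K)}$ and $p\ge n^{1-K/(2K^2-1)}$.*

Without separation, $\rho_K=(p/n)^{1/(2K)}+n^{-1/(4K-2)}$. Thus additional covariates do not change the rate until $p$ reaches $n^{(K-1)/(2K-1)}$.

**Remark 2.** *If $p/n\to0$, then $\rho_K$ has the oracle order $\sqrt{p/n}$ if and only if $b$ is bounded away from zero. For example, take $K=2$, fixed $p$ and $b=n^{-1/6}$. This gap far exceeds what the oracle theorems for pairwise fusion require, yet every estimator has worst-case error of order at least $n^{-1/6}$. Those theorems assert existence and are not contradicted. However, no initial value or tuning rule can select the oracle local minimizer uniformly over this class.*

**Remark 3.** *A random subsample of size $n_S$ attains the bound of Theorem 2, by Theorem 1. So for bounded covariates, selecting individuals by D-optimality or by extreme covariate values can improve only the constant. Rules that also inspect the responses, such as SPF, are subject to the bound with $n_S=n$.*

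The proofs are given in the appendices.

## 5. Discussion

The covariate effect in subgroup analysis can be removed at a polynomial rate even when the subgroups are confounded with the covariates and no individual can be reliably classified. For normal errors of known variance, we have found that rate for all dimensions and gaps. The residual $y_i-x_i^T\hat\beta$ then supplies a pseudo response that remains valid under confounding.

Two questions are left open. For unknown $F$, our upper and lower bounds need not match outside the two regimes of Corollary 1. Also, we do not know whether the rate $(p/n)^{1/(2K)}$ can be attained in time polynomial in $p$.

## Appendix A. Proof of Proposition 1

All polynomials in Appendices A and B have degree bounded in terms of $K$. By Assumption 1, we can fix a constant $L$ such that

$$\mathbb P(|v^Tx|>L)\le\frac1{8KM^2} \tag{A.1}$$

for every unit vector $v$ and every model.

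We use the following fact twice. Let $w\in\mathbb R^d$, $d\le K$, have density at most $M$. Let $E$ be an event of probability at least $1/(2M)$ on which $w\in[-L,L]^d$. Then every polynomial $f$ satisfies

$$\mathbb E[f(w)^21_E]\ge c\|f\|^2. \tag{A.2}$$

Indeed, the polynomials with $\|f\|=1$ form a compact set, and each has a zero set of measure zero. Hence the volume of $\{w\in[-L,L]^d:|f(w)|\le t\}$ tends to zero with $t$, uniformly in such $f$. Choosing $t$ so that this volume is at most $1/(4M^2)$ gives (A.2).

*Proof of Proposition 1.* Let $(\beta^*,\alpha^*)$ be the true parameters and $(\beta,\alpha)$ a candidate. Write $\beta-\beta^*=\delta v$ with $\delta\ge0$ and $\|v\|=1$. Put $w=v^Tx$, $u=y-x^T\beta^*$ and

$$f(w,u)=W_\alpha(u-\delta w)-W_{\alpha^*}(u).$$

The coefficient of $wu^{K-1}$ is $-K\delta$, so

$$K\delta\le\|f\|\le C\big(\delta+\max_k|\alpha_k-\alpha_k^*|\big).$$

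Let $m=\max_k\|f(\cdot,\alpha_k^*)\|$. Applying (A.2) to the events $\{z=k,|w|\le L\}$ gives

$$\mathbb ER_n(\beta,\alpha)=\mathbb Ef(w,\alpha_z^*)^2\ge cm^2,\qquad \mathbb ER_n(\beta^*,\alpha^*)=0.$$

Since $f$ has degree at most $K-1$ in $u$, Lagrange interpolation at the $\alpha_k^*$ gives $m\ge cb^{K-1}\|f\|$. Moreover, $f(w,\alpha_k^*)=\prod_l(\alpha_k^*-\alpha_l-\delta w)$. By compactness, the norm of this product is comparable to the product of the norms of its factors. Hence

$$m\ge c\delta^{K-1}\max_k(\delta+|\alpha_k^*-\alpha_k|)\ge c\delta^{K-1}\|f\|.$$

The difference $R_n(\beta,\alpha)-R_n(\beta^*,\alpha^*)$ is the sample mean of $\{f(f+2W_{\alpha^*})\}^\sharp$, where $\sharp$ acts on $u$. This is a polynomial in $(x,u)$ of degree at most $2K$ and norm at most $C_p\|f\|$. Apply Chebyshev's inequality to the finitely many monomials. With probability at least $1-\kappa$, the difference is then within $C_p\|f\|n^{-1/2}$ of its mean for all candidates at once.

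At the minimizer the difference is nonpositive, so

$$\|f\|^2\max(b,\delta)^{2K-2}\le C_p\|f\|n^{-1/2}.$$

Since $\|f\|\ge K\delta$, the proposition follows. □

## Appendix B. Proof of Theorem 1

We need four lemmas. The first converts small discrepancies into bounds for polynomial test functions.

**Lemma 1.** *Let $P,Q\in\mathcal P(0)$ satisfy $D_{\mathcal A}(P,\nu)\le\eta$ and $D_{\mathcal A}(Q,\nu)\le\eta$. Let $U$ have $d\le K$ orthonormal columns in $V$, whose span contains $\bar\beta_Q-\bar\beta_P$. Put $w=U^Tx$ and $u=y-x^T\bar\beta_P$. For every product of intervals $B\subseteq[-L,L]^d$, and every polynomial $f$ of degree at most $2J-1$ in $u$,*

$$\big|(P-Q)\big(1\{w\in B\}f(w,u)\big)\big|\le C\eta\|f\|.$$

*Proof.* For an interval $I\subseteq[-L,L]$ with left endpoint $l$ and an integer $a\ge1$,

$$t^a1_I(t)=l^a1_I(t)+\int_Ias^{a-1}1\{t\in I,\ t>s\}\,ds.$$

Thus a monomial in $w$ times $1_B(w)$ is a signed mixture of indicators of boxes, with bounded total mass. This proves the bound with $P-\nu$ in place of $P-Q$.

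Next, $u$ differs from $y-x^T\bar\beta_Q$ by a linear form in $w$. Its coefficients are bounded because $\|\bar\beta_Q-\bar\beta_P\|\le2M$. After this substitution, the same argument applies to $Q-\nu$. □

The second lemma shows that the data cannot leave $\beta$ undetermined in $K$ directions at once.

**Lemma 2.** *Let $\mathcal C\subseteq\mathcal P(0)$ be nonempty, with $D_{\mathbb R^p}(Q,\nu)\le\eta$ for all $Q\in\mathcal C$. Then all $\beta_Q$, $Q\in\mathcal C$, lie within $C\eta^{1/K}$ of one affine subspace of dimension at most $K-1$.*

*Proof.* We may assume $p\ge K$. Fix $P\in\mathcal C$ and take $Q_1,\dots,Q_K\in\mathcal C$. Let $\Gamma$ have columns $\gamma_m=\beta_{Q_m}-\beta_P$ and smallest singular value $\sigma$. We first prove

$$\sigma^K\le C\eta. \tag{B.1}$$

Assume $\sigma>0$. Put $u=y-x^T\beta_P$, $s=\Gamma^Tx$ and $s_0=0$. Let $\phi_0,\phi_1,\dots,\phi_K$ be the polynomials $W_\alpha^\sharp$ of $P,Q_1,\dots,Q_K$, each formed with its own intercepts and error law. They are monic of degree $K$ and have bounded coefficients. By (2),

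$$\mathbb E_P[\phi_0(u)\mid x]=0,\qquad\mathbb E_{Q_m}[\phi_m(u-s_m)\mid x]=0. \tag{B.2}$$

Regard $\phi_0(u-s_0),\dots,\phi_K(u-s_K)$ as vectors in the $(K+1)$-dimensional space of polynomials in $u$ of degree at most $K$. Let $\Delta(s)$ be their determinant. Let $\Delta_m(s)$ be the determinant with the vector of index $m$ replaced by the constant polynomial $1$. Cramer's rule gives the identity

$$\Delta(s)=\sum_{m=0}^K\Delta_m(s)\,\phi_m(u-s_m). \tag{B.3}$$

Since $\phi_m$ is monic, $\partial_{s_m}^K\phi_m(u-s_m)=(-1)^KK!$. Therefore

$$\Delta_m=\frac{(-1)^K}{K!}\,\partial_{s_m}^K\Delta,\qquad m=1,\dots,K. \tag{B.4}$$

Also $\Delta\not\equiv0$, because $\partial_{s_1}\partial_{s_2}^2\cdots\partial_{s_K}^K\Delta$ is the determinant of polynomials of exact degrees $K,K-1,\dots,0$.

Let $U$ be an orthonormal basis of the column space of $\Gamma$, and put $w=U^Tx$. Then $s=Gw$ for $G=\Gamma^TU$. The operator norms of $G$ and $G^{-1}$ are at most $C$ and $1/\sigma$. From now on, regard $\Delta$ and $\Delta_m$ as polynomials in $w$. The derivative $\partial_{s_m}$ is a derivative in $w$ along a vector of length at most $1/\sigma$. So (B.4) gives

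$$\|\Delta_m\|\le C\sigma^{-K}\|\Delta\|,\qquad m=1,\dots,K.$$

Let $E=\{w\in[-L,L]^K\}$. Multiply (B.3) by $1_E\Delta$ and take expectations under $P$. By (A.2), (B.2) and Lemma 1,

$$c\|\Delta\|^2\le P(1_E\Delta^2)=\sum_{m=1}^K(P-Q_m)\big(1_E\Delta\,\Delta_m\,\phi_m(u-s_m)\big)\le C\eta\sigma^{-K}\|\Delta\|^2.$$

This proves (B.1).

Now choose $\gamma_1,\dots,\gamma_K$ successively from $\{\beta_Q-\beta_P:Q\in\mathcal C\}$. At each step, make the distance $d_m$ of $\gamma_m$ from the span of its predecessors at least half the supremum of such distances. If a supremum is zero, the lemma holds.

Otherwise, Gram–Schmidt gives $\Gamma=U\operatorname{diag}(d_1,\dots,d_K)T$, where $T$ is unit upper triangular with entries bounded by $2$. Moreover $d_K\le2d_m$ for every $m$. Hence $\sigma\ge cd_K$. Every $\beta_Q$ is therefore within $2d_K\le C\eta^{1/K}$ of $\beta_P+\operatorname{span}(\gamma_1,\dots,\gamma_{K-1})$. □

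The true coefficient is only near this subspace, so comparisons within it must tolerate small shifts. We use the following polynomial.

**Lemma 3.** *Let $c_1,\dots,c_{2J}$ be real points, $J$ red and $J$ blue, with repetitions allowed. Suppose points of different colours are at distance at least $r>0$. Put $N_i=\prod_{j\ne i}(r+|c_i-c_j|)$. There is a polynomial $q$ of degree at most $2J-1$ such that, for all $i$ and $t$,*

$$\pm q(c_i+t)\ge N_i\big[c-C\{(1+|t|/r)^{2J}-1\}\big],$$

*with sign $+$ for red points and $-$ for blue points.*

*Proof.* Join two points if their distance is less than $r$. Each connected component $I$ has one colour, and no other point lies in its convex hull. Define

$$q(u)=\sum_I\pm\,r^{|I|-1}\prod_{j\notin I}(u-c_j). \tag{B.5}$$

Choose each sign so that the term is positive on $I$ if $I$ is red, and negative on $I$ if $I$ is blue.

At $c_i$, only the term with $i\in I$ is nonzero. We have $r+|c_i-c_j|\le Jr$ for $j\in I$, and $|c_i-c_j|\ge r$ for $j\notin I$. Hence $\pm q(c_i)\ge cN_i$.

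Put $d_j=r+|c_i-c_j|\ge r$. When $c_i$ is replaced by $c_i+t$, the term of any component $I$ changes by at most

$$r^{|I|-1}\Big\{\prod_{j\notin I}(d_j+|t|)-\prod_{j\notin I}d_j\Big\}\le N_i\{(1+|t|/r)^{2J}-1\}.$$

Here we used $r^{|I|-1}\prod_{j\notin I}d_j\le r^{-1}\prod_jd_j=N_i$. Summing over the components proves the lemma. □

**Lemma 4.** *In case (i) let $P\in\mathcal P_F(b)$ and $Q\in\mathcal P_F(0)$. In case (ii) let $P,Q\in\mathcal P(b)$. Suppose that $\beta_P$ and $\beta_Q$ are within $\tau\le M$ of $\mathcal A$, and that $D_{\mathcal A}(P,\nu)\le\eta$ and $D_{\mathcal A}(Q,\nu)\le\eta$. Then*

$$\|\beta_P-\beta_Q\|\le C\tau+C\min\{\eta b^{-(2J-2)},\ \eta^{1/(2J-1)}\}.$$

*Proof.* Write $\bar\beta_Q-\bar\beta_P=\delta v$, with $\delta\ge0$ and $\|v\|=1$. Since $\|\beta_P-\beta_Q\|\le\delta+2\tau$, it suffices to prove

$$\delta\max(b,\delta)^{2J-2}\le C\eta \tag{B.6}$$

when $\delta>C_0\tau$, for a large constant $C_0$. Put $w=v^Tx$ and $u=y-x^T\bar\beta_P$. Let $\alpha$ and $\alpha'$ be the intercepts of $P$ and $Q$.

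*A common form.* In case (i), set $\mathbb A=P$, $\mathbb B=Q$, $(w_*,u_*)=(w,u)$, $a=\alpha$ and $a'=\alpha'$.

In case (ii), use two independent observations. Set $\mathbb A=P\otimes Q$ and $\mathbb B=Q\otimes P$, and let

$$w_*=w_1-w_2,\qquad u_*=u_1+u_2-\delta w_2,\qquad a=a'=(\alpha_k+\alpha_l')_{k,l}.$$

The sum of the two errors has the same law under $\mathbb A$ and $\mathbb B$. This device is a version of the cross-multiplication of characteristic functions in Gassiat and Rousseau (2013).

In both cases, $a,a'\in\mathbb R^J$ and

$$u_*=a_\zeta+t+e\ \text{ under }\mathbb A,\qquad u_*=a'_\zeta+\delta w_*+t+e\ \text{ under }\mathbb B.$$

Under either law, the following hold:

- The label $\zeta$ takes each of its $J$ values with probability at least $M^{-2}$.
- The variable $w_*$ has density at most $M$.
- The shift $t$ consists of one or both of the terms $x^T(\beta_P-\bar\beta_P)$ and $x^T(\beta_Q-\bar\beta_Q)$, so $\mathbb E|t|^j\le C\tau^j$ for $j\le2J$.
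- The error $e$ is independent of the covariates and labels, and its law is the same under $\mathbb A$ and $\mathbb B$.

Below, $\sharp$ refers to the law of $e$.

*The test function.* Let $r=\delta/(8J^2M^3)$. Let $E$ be the event that $|a_i-a_j'-\delta w_*|\ge r$ for all $i,j$, and that $|w|\le L$ in case (i), or $|w_1|,|w_2|\le L$ in case (ii). By the density bound and (A.1), $E$ fails with probability at most $1/(2M^2)$. Thus each event $E\cap\{\zeta=i\}$ has probability at least $1/(2M^2)$ under either law.

On $E$, let $q_{w_*}$ be the polynomial (B.5) for the red points $a_i$ and the blue points $a_j'+\delta w_*$. Define

$$H=1_E\,q_{w_*}^\sharp(u_*).$$

On $E$ we have $|\delta w_*|\le2L\delta$, and $r$ is a constant multiple of $\delta$. So the number $N_i$ of the red point $a_i$ is comparable to

$$N_i^0=\prod_{j\ne i}(\delta+|a_i-a_j|)\prod_j(\delta+|a_i-a_j'|),$$

which does not depend on $w_*$. Integrate out $e$ and apply Lemma 3. For $C_0$ large enough, this gives

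$$\mathbb A(H)\ge(c-C\tau/\delta)\max_iN_i^0\ge c\max_iN_i^0.$$

The same argument for the blue points gives $\mathbb B(H)\le0$.

*The size of the margin.* We claim that $\max_iN_i^0\ge\delta(\delta+b/2)^{2J-2}$. This is clear for $b=0$, so let $b>0$.

In case (i), the $K$ open intervals of radius $b/2$ around the $\alpha_k$ are disjoint. One of them contains at most one of the $\alpha_l'$, and its centre gives the bound. In case (ii), the largest point $\alpha_K+\alpha_K'$ is at distance at least $b$ from the other $J-1$ points, and it gives the bound.

*The upper bound.* The condition on $w_*$ in $E$ defines at most $J^2+1$ intervals. On each of them the components and signs in (B.5) are fixed. There, $q_{w_*}^\sharp(u_*)$ is a polynomial in $(w_*,u_*)$ with bounded coefficients and degree at most $2J-1$ in $u_*$. In case (i), Lemma 1 gives $|(\mathbb A-\mathbb B)(H)|\le C\eta$.

In case (ii), write

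$$\mathbb A-\mathbb B=(P-Q)\otimes Q-Q\otimes(P-Q).$$

For the first term, fix the second observation and apply Lemma 1 to the first. The resulting bound is $C\eta(1+|u_2|)^{2J}$, whose expectation under $Q$ is at most $C\eta$. The second term is treated in the same way.

Thus in both cases $c\max_iN_i^0\le(\mathbb A-\mathbb B)(H)\le C\eta$, which proves (B.6). □

*Proof of Theorem 1.* We use a standard maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). If $\mathcal B$ has VC dimension $d\ge1$, $g$ is a fixed function and $\nu$ is the empirical measure of $m$ independent draws from $P$, then

$$\mathbb E\sup_{B\in\mathcal B}|(\nu-P)(g1_B)|\le C\sqrt{d\,P(g^2)/m}. \tag{B.7}$$

Intersections of $K$ slabs with normals in $V$ have VC dimension at most $C\dim V$.

Put $\xi=\sqrt{p/n}$. By (B.7) and Markov's inequality, for $\lambda$ large enough the true model $P$ belongs to $\mathcal C$ with probability at least $1-\kappa/2$. Suppose that it does. Lemma 4, applied with the subspace $\mathbb R^p$ and $\tau=0$, gives

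$$\|\hat\beta-\beta_P\|\le C\xi b^{-(2J-2)}. \tag{B.8}$$

Let $\tau$ be the minimum attained in step 3. Lemma 2 gives $\tau\le C\xi^{1/K}$. Comparison with a subspace through the origin gives $\tau\le M$. In particular, $y-x^T\bar\beta_P$ has bounded moments.

Condition on the first half of the sample, which determines $\mathcal A$. Since $\dim V\le K-1$, (B.7) gives $D_{\mathcal A}(P,\nu_2)\le Cn^{-1/2}$ with probability at least $1-\kappa/2$. By step 4, the same bound then holds for $\hat Q$, with a larger constant. Lemma 4 yields

$$\|\hat\beta-\beta_P\|\le C\xi^{1/K}+C\min\{n^{-1/2}b^{-(2J-2)},\ n^{-1/(4J-2)}\}. \tag{B.9}$$

The smaller of the bounds (B.8) and (B.9) is at most $C\rho_J(n,p,b)$. □

## Appendix C. Proof of Theorem 2

We begin with a standard moment comparison; see Wu and Yang (2020). Let $\mathrm{He}_j$ be the monic Hermite polynomials for $F=N(0,1)$.

**Lemma 5.** *Let $\nu,\nu'$ be probability measures on $[-C_1,C_1]$ with $|\nu(u^j)-\nu'(u^j)|\le C_1^j\eta$ for all $j\ge1$. Then $\mathrm{KL}(\nu*F\,\|\,\nu'*F)\le C_2\eta^2$, where $C_2$ depends only on $C_1$.*

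*Proof.* Translate both measures so that $\nu'$ has mean zero. The hypotheses then hold with $2C_1$. Let $\varphi$ be the standard normal density. The density of $\nu*F$ is $\varphi\sum_j\nu(u^j)\mathrm{He}_j/j!$, and likewise for $\nu'$. By Jensen's inequality, the density of $\nu'*F$ is at least $e^{-2C_1^2}\varphi$. Orthogonality gives

$$\mathrm{KL}\le\chi^2\le e^{2C_1^2}\sum_{j\ge1}(2C_1)^{2j}\eta^2/j!.\qquad\square$$

*Proof of Theorem 2.* We treat the two summands of (3) separately. All models below have the prescribed covariate law. We may therefore condition on the covariates and on $S$, after which the responses are independent. Our bounds hold for every $x\in[-1,1]^p$.

*The first summand.* Let $h_1<\dots<h_K$ be the zeros of $\mathrm{He}_K$, let $g$ be their smallest gap, and let $\ell_k$ be their Lagrange basis polynomials. For $Z\sim N(0,1)$, define

$$\pi_k(t)=\mathbb E\,\ell_k(Z-t).$$

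These polynomials sum to one, and the $\pi_k(0)$ are the positive Gauss–Hermite weights. Fix $c_0>0$ such that $\pi_k(t)\ge\pi_k(0)/2$ for $|t|\le c_0$ and all $k$. With a small constant $c_1\le1$, put

$$\xi=\sqrt{p/n_S},\qquad a=\max\{b/g,\ \xi^{1/(2K)}\},\qquad\delta=c_1\xi a^{-(2K-2)}.$$

Then $a\le C$ and $\delta\le a^2$, and $\delta$ has the order of the first summand.

For $\|\beta\|\le\delta$, define a model as follows. Take $\alpha_k=ah_k$ and write $s=x^T\beta$. Set $\mathbb P(z=k\mid x)=\pi_k(s/a)$ if $|s|\le c_0a$, and $\mathbb P(z=k\mid x)=\pi_k(0)$ otherwise. This model belongs to $\mathcal P_F(b)$ when $M$ is large. Let $\nu_s$ be the conditional law of $\alpha_z+s$.

Suppose first that $|s|\le c_0a$. By construction, $\nu_s$ agrees with $N(0,a^2)$ on polynomials of degree less than $K$. Divide $u^j$ by

$$\prod_k(u-s-ah_k)=a^K\mathrm{He}_K\{(u-s)/a\},$$

and call the quotient $G(u)$. It is a polynomial in $(u,a,s)$. The divisor vanishes on the support of $\nu_s$, and the remainder has degree less than $K$. Hence

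$$\begin{aligned}\mathbb E(aZ)^j-\nu_s(u^j)&=\mathbb E\big[a^K\mathrm{He}_K(Z-s/a)\,G(aZ)\big]\\&=\sum_{l=0}^K\binom Kl(-s)^la^{2(K-l)}\,\mathbb E\,G^{(K-l)}(aZ).\end{aligned}$$

The second equality uses $\mathrm{He}_K(Z-t)=\sum_l\binom Kl(-t)^l\mathrm{He}_{K-l}(Z)$ and Gaussian integration by parts.

It follows that $\nu_s(u^j)-\nu_0(u^j)$ is a polynomial in $(a,s)$ whose monomials $a^is^r$ all satisfy $r\ge1$ and $i/2+r\ge K$. On the other hand,

$$\nu_s(u^j)=a^j\sum_k\pi_k(s/a)(h_k+s/a)^j.$$

So that polynomial is homogeneous of degree $j$ and has norm at most $C^j$. Since $a$ and $s$ are bounded, we obtain

$$|\nu_s(u^j)-\nu_0(u^j)|\le C^j|s|\max(a^2,|s|)^{K-1}.$$

Lemma 5 now bounds $\mathrm{KL}(\nu_s*F\,\|\,\nu_0*F)$.

If $|s|>c_0a$, then $\nu_s$ is a translate of $\nu_0$. By convexity, the divergence is at most $s^2/2\le Cs^2(s/a)^{4K-4}$. Therefore, for every $s$,

$$\mathrm{KL}(\nu_s*F\,\|\,\nu_0*F)\le C\big\{s^2a^{4K-4}+s^{2K}+s^2(s/a)^{4K-4}\big\}. \tag{C.1}$$

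Give $\beta$ the uniform prior on $[-\delta/\sqrt p,\delta/\sqrt p]^p$. For fixed $x\in[-1,1]^p$, Hoeffding's inequality gives $\mathbb E|s|^j\le C\delta^j$ for $j\le4K$. Since $\delta\le a^2$, the prior mean of (C.1) is at most $C\delta^2a^{4K-4}$. The law $\nu_0*F$ does not depend on $\beta$. Hence the mutual information between $\beta$ and the observed responses satisfies

$$I\le Cn_S\delta^2a^{4K-4}=Cc_1^2p.$$

A ball of radius $\delta/20$ has prior mass at most $(\sqrt{2\pi e}/40)^p\le8^{-p}$. The continuum form of Fano's inequality (Duchi and Wainwright, 2013) states that if every ball of a given radius has prior mass at most $m$, then an estimator is within that radius with probability at most $(I+\log2)/\log(1/m)$. Thus, for small $c_1$,

$$\mathbb P\{\|\check\beta-\beta\|<\delta/20\}\le\frac{I+\log2}{p\log8}\le\frac12.$$

*The second summand.* Now put

$$a=\max\{b,\ n_S^{-1/(4K-2)}\},\qquad\delta=c_2n_S^{-1/2}a^{-(2K-2)},$$

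with $c_2\le1/3$, so that $\delta\le a/3$. We compare $\beta=0$ with $\beta=(\delta,0,\dots,0)^T$. Both models have $\alpha_k=ka$. Let $s$ be $\delta$ times the first coordinate of $x$. If $s=0$, use equal label probabilities in both models.

If $s\ne0$, the sets $\{ka\}_{k\le K}$ and $\{ka+s\}_{k\le K}$ interlace. We match moments on them, as in the mixture lower bounds of Heinrich and Kahn (2018) and Wu and Yang (2020). Give each of the $2K$ points $t$ its divided difference weight

$$\omega(t)=\prod_{t'\ne t}(t-t')^{-1}.$$

These weights have one sign on the first set and the opposite sign on the second. Each has magnitude comparable to $(|s|a^{2K-2})^{-1}$. The sum $\sum_t\omega(t)t^j$ is a divided difference of $u^j$ of order $2K-1$. It vanishes for $j\le2K-2$, and has magnitude at most $C^j$ for all $j$.

The case $j=0$ shows that $|\omega|$ has the same total on the two sets. Normalize it to probability measures $\nu$ and $\nu'$ on them, and use their weights as $\mathbb P(z=k\mid x)$ in the two models. These probabilities are bounded below in terms of $K$, so both models belong to $\mathcal P_F(b)$ when $M$ is large. Furthermore,

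$$|\nu(u^j)-\nu'(u^j)|\le C^j\delta a^{2K-2}.$$

By Lemma 5, the divergence between the two laws of the observed responses is at most $Cn_S\delta^2a^{4K-4}=Cc_2^2$. For small $c_2$, Pinsker's inequality bounds their total variation distance by $1/2$. Under at least one of the models, $\check\beta$ therefore has error at least $\delta/2$ with probability at least $1/4$.

The larger of the two summands is at least $\rho_K(n_S,p,b)/2$, which completes the proof. □

## References

Keith Ball. Volumes of sections of cubes and related problems. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1376, pages 251–260, 1989.

Stéphane Bonhomme and Elena Manresa. Grouped patterns of heterogeneity in panel data. *Econometrica*, 83(3):1147–1184, 2015.

Patrick Burauel, Frederick Eberhardt, and Michel Besserve. Controlling for discrete unmeasured confounding in nonlinear causal models. arXiv:2408.05647, 2024.

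Natalie Doss, Yihong Wu, Pengkun Yang, and Harrison H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *The Annals of Statistics*, 51(1):62–95, 2023.

John C. Duchi and Martin J. Wainwright. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669, 2013.

Elisabeth Gassiat and Judith Rousseau. Non parametric finite translation mixtures with dependent regime. arXiv:1302.2345, 2013.

Philippe Heinrich and Jonas Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *The Annals of Statistics*, 46(6A):2844–2870, 2018.

Marc Henry, Yuichi Kitamura, and Bernard Salanié. Partial identification of finite mixtures in econometric models. *Quantitative Economics*, 5:123–144, 2014.

Yuichi Kitamura and Louise Laage. Nonparametric analysis of finite mixtures. arXiv:1811.02727, 2018.

Bruce G. Lindsay. Moment matrices: applications in mixtures. *The Annals of Statistics*, 17(2):722–740, 1989.

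Shujie Ma and Jian Huang. A concave pairwise fusion approach to subgroup analysis. *Journal of the American Statistical Association*, 112(517):410–423, 2017.

Aytijhya Saha, Stephen Bates, and Devavrat Shah. Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006, 2026.

Jingyu Shao, Ruipeng Dong, and Zemin Zheng. Screened pairwise fusion for subgroup analysis. Manuscript.

Konstantin Usevich and Ivan Markovsky. Adjusted least squares fitting of algebraic hypersurfaces. *Linear Algebra and its Applications*, 502:243–274, 2016.

Aad W. van der Vaart and Jon A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

HaiYing Wang, Min Yang, and John Stufken. Information-based optimal subdata selection for big data linear regression. *Journal of the American Statistical Association*, 114(525):393–405, 2019.

Yihong Wu and Pengkun Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics*, 48(4):1981–2007, 2020.

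Yannis G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *The Annals of Statistics*, 13(2):768–774, 1985.
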